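\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\U}{\mathcal U}
\newcommand{\osc}{\mathrm{osc}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{The functional inequality of swarm gradient dynamics:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bolte, Miclo and Villeneuve derived the convergence of swarm gradient dynamics on the circle from a functional inequality of \L ojasiewicz type. We prove their inequality in half a page, by comparing each side with the oscillation of a single function. The argument uses only convexity and the Cauchy--Schwarz inequality, and it improves all three exponents in the original statement. A second short argument gives a linear inequality on every compact connected Riemannian manifold, with a constant that decays polynomially in the inverse temperature.
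\end{abstract}

\tableofcontents

\section{Introduction}

Gradient descent can be trapped by any local minimum of a nonconvex function. Annealing methods escape by adding a diffusion whose relative strength is slowly reduced, and a functional inequality determines how slowly this must be done. This note concerns one such inequality, for the problem
\begin{equation}\tag{$\mathcal P$}
\min_M U,
\end{equation}
where $U$ is a $C^2$ function on a compact connected Riemannian manifold $M$.

\paragraph{From annealing to swarms}
Let $\ell$ be the Riemannian probability measure of $M$. Given a convex function $\varphi$ and an inverse temperature $\beta>0$, Bolte, Miclo and Villeneuve \cite{BMV} replace $U$ by the following cost on probability densities:
\[
\U_\beta[\rho]=\beta\int_M U\rho\,d\ell+\int_M\varphi(\rho)\,d\ell .
\]
Their \emph{swarm gradient dynamics} is its Monge--Kantorovich gradient flow,
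\begin{equation}\label{flow}
\partial_t\rho=\mathrm{div}\big(\rho\,\nabla(\beta_tU+\varphi'(\rho))\big),\qquad \beta_t\to+\infty .
\end{equation}
The choice $\varphi(r)=r\ln r$ gives classical simulated annealing.

\paragraph{The inequality behind convergence}
Write $\I[\rho]=\U_\beta[\rho]-\min\U_\beta$, and let $\J[\rho]$ be the squared norm of the gradient of $\U_\beta$ at $\rho$. The main theorem of \cite{BMV}, Theorem~2 there, treats the circle of length $L$ and the function $\varphi=\varphi_{m,2}$ recalled in \eqref{phi}, with $0<m<1/2$. It asserts that every density satisfies
\begin{equation}\label{bmv}
\J[\rho]\ge c(\beta)\,\Omega(\I[\rho]),\qquad
\Omega(r)=\begin{cases}r^{3/2}&\text{if }0\le r<1,\\[1mm] r^{\frac{1-2m}{2(1-m)}}&\text{if }r\ge1.\end{cases}
\end{equation}
For fixed $m$, the constant $c(\beta)$ depends on $L$ and on the smallest value $\mu_{\min}$ of the minimizer $\mu$ of $\U_\beta$. For large $\beta$ it can be taken of order $\beta^{-\gamma}$, where $\gamma=3(2-m)/(1-2m)$.

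\paragraph{One number controls both sides}
The proof in \cite{BMV} works with $g=\varphi'(\rho)-\varphi'(\mu)$. It bounds $\I$ through a monotonicity lemma that replaces $\mu$ by its maximum. It bounds $\J$ by absorbing the weight $\rho$ into a nonlinear transform $\theta(g)$, which is then estimated in several regimes and inverted.

Both devices can be dropped. The number $G=\max g-\min g$ satisfies
\[
\I[\rho]\le\min(G,G^2)\qquad\text{and}\qquad
\J[\rho]\ge\frac{\mu_{\min}}{L^2}\,\frac{4G^2}{(1+G)^{1/(1-m)}},
\]
where the second bound comes from replacing the weight $\rho$ by its minimum. Eliminating $G$ gives a stronger form of \eqref{bmv}. This is done in Section~\ref{s:circle}. Section~\ref{s:general}, which that proof does not use, treats arbitrary dimension.

\paragraph{Related works}
The analysis of annealing on manifolds by functional inequalities is due to Holley, Kusuoka and Stroock \cite{HKS}, and the use of the free energy as a Lyapunov function to Miclo \cite{Mic}. For the link with \L ojasiewicz inequalities, see Blanchet and Bolte \cite{BB}.

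The closest work is \cite{BMV}, and several of its ingredients are kept here: the function $g$, the fact that it vanishes somewhere, the bound of $\I$ by the square of $g$ through convexity and $\varphi''\ge1$, Cauchy--Schwarz along an arc, and the bounds on $\mu$. We prove all that we use. The simplification lies in the reduction to $G$, which also bounds $\rho$ from below.

Le and Miclo \cite{LM} develop an analogue of \cite{BMV} on finite sets, for $m<0$. The standard convexity inequality \eqref{convex} appears in their Lemma~4.1. Kondratyev and Vorotnikov \cite{KV} obtain entropy--entropy production inequalities for nonlinear Fokker--Planck equations without displacement convexity. For annealing one also needs the dependence of the constant on $\beta$, which is the point of Section~\ref{s:general}. An extension of \eqref{bmv} beyond the circle was conjectured in \cite{BMV} and is listed as open by Aubert \cite{Aub}. Our proof of it uses truncation, a classical tool for Sobolev inequalities, see e.g.\ \cite{BCLS}.

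\section{Setting of the problem}

\subsection{The penalization and the stationary density}

Fix $m\in(0,1)$ and put
\[
p=\frac1{1-m}>1 ,
\]
so that $m<1/2$ means $p<2$. Throughout, $\varphi=\varphi_{m,2}$ is given by
\begin{equation}\label{phi}
\varphi(r)=\frac{r^m-1-m(r-1)}{m(m-1)}\quad(0\le r\le1),\qquad
\varphi(r)=\frac{(r-1)^2}2\quad(r\ge1).
\end{equation}
Differentiation gives
\begin{equation}\label{der}
\varphi'(r)=\begin{cases}p\,(1-r^{-1/p})&\text{if }0<r\le1,\\ r-1&\text{if }r\ge1,\end{cases}
\qquad\quad \varphi''(r)=\max(1,r^{m-2})\ge1 .
\end{equation}
Thus $\varphi'$ is an increasing $C^1$ diffeomorphism from $(0,+\infty)$ onto $\R$, and the map $c\mapsto\int_M(\varphi')^{-1}(c-\beta U)\,d\ell$ increases continuously from $0$ to $+\infty$. Hence exactly one probability density $\mu$ satisfies
\begin{equation}\label{mu}
\varphi'(\mu)+\beta U=\text{constant}.
\end{equation}
This is the \emph{stationary density}. It is positive and $C^1$. Since $\ell(M)=1$, its extreme values satisfy $\mu_{\min}\le1\le\mu_{\max}$. We write $\osc(U)=\max U-\min U$.

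\subsection{The two sides of the inequality}

Let $D(r,s)=\varphi(r)-\varphi(s)-\varphi'(s)(r-s)$, which is nonnegative by convexity. For a probability density $\rho$ with respect to $\ell$, set
\[
g=\varphi'(\rho)-\varphi'(\mu),\qquad
\I[\rho]=\int_MD(\rho,\mu)\,d\ell,\qquad
\J[\rho]=\int_M|\nabla g|^2\rho\,d\ell .
\]
By \eqref{mu}, $\I[\rho]=\U_\beta[\rho]-\U_\beta[\mu]$, so $\mu$ is indeed the minimizer of $\U_\beta$. Wherever $\rho>0$,
\begin{equation}\label{convex}
D(\rho,\mu)\le D(\rho,\mu)+D(\mu,\rho)=g\,(\rho-\mu).
\end{equation}
The gradient in $\J$ is a weak gradient, and $\J[\rho]=+\infty$ if $g\notin W^{1,1}(M)$.

\begin{remark}[Rough densities]
In \cite[Section~3.3]{BMV}, measurable densities are handled by reading $\sqrt\rho\,\nabla\varphi'(\rho)$ as a gradient $\nabla v(\rho)$, which requires $v'(r)=\sqrt r\,\varphi''(r)$. On the circle and for $m<1/2$, this defines the same $\J$. Indeed, finiteness of $\J$ in that sense makes $v(\rho)$ absolutely continuous, because $\sqrt\rho\,\nabla\varphi'(\mu)\in L^2$. Moreover $v$, like $\varphi'$, is a $C^1$ diffeomorphism from $(0,+\infty)$ onto $\R$. So $v(\rho)$ is absolutely continuous if and only if $\varphi'(\rho)$ is, and the chain rule then identifies the two expressions.
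\end{remark}

\section{The inequality on the circle}\label{s:circle}

\subsection{Main theorem}

\begin{theorem}[The Bolte--Miclo--Villeneuve inequality, sharpened]\label{main}
Let $M=\TT=\R/L\mathbb Z$, so that $d\ell=dx/L$, and let $0<m<1/2$. Every measurable probability density $\rho$ satisfies
\[
\J[\rho]\ \ge\ \frac{\mu_{\min}}{L^2}\,\min\big(\I[\rho],\,\I[\rho]^{2-p}\big).
\]
Moreover, $\mu_{\min}\ge(1+\beta\,\osc(U))^{-p}$.
\end{theorem}

This contains \cite[Theorem~2]{BMV}. Indeed $2-p=\frac{1-2m}{1-m}\in(0,1)$, so $\min(r,r^{2-p})$ equals $r\ge r^{3/2}$ for $r<1$, and equals $r^{2-p}\ge r^{(2-p)/2}$ for $r\ge1$. In both cases it is at least $\Omega(r)$. Thus \eqref{bmv} holds with the constant $\mu_{\min}/L^2$, which depends only on $\mu_{\min}$ and $L$. This constant decays no faster than $\beta^{-p}$. As $p<2<6<\gamma$, the smaller constant $L^{-2}(1+\beta\,\osc(U))^{-\gamma}$ is admissible too.

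\subsection{An elementary estimate}

The following holds for every $m\in(0,1)$.

\begin{lemma}[Inverting $\varphi'$]\label{lem}
Let $0<a\le1$, $t\ge0$ and $r>0$. If $\varphi'(r)\ge\varphi'(a)-t$, then $r\ge a(1+t)^{-p}$.
\end{lemma}

\begin{proof}
We may assume $r\le1$. By \eqref{der}, the hypothesis reads $r^{-1/p}\le a^{-1/p}+t/p$, and the right-hand side is at most $a^{-1/p}(1+t)$.
\end{proof}

On any $M$, the function $\varphi'(\mu)$ has oscillation $\beta\,\osc(U)$ by \eqref{mu}, and $\varphi'(\mu_{\min})\le0\le\varphi'(\mu_{\max})$. Using the lemma with $a=1$, we get
\begin{equation}\label{mubound}
|\varphi'(\mu)|\le\beta\,\osc(U)\qquad\text{and}\qquad\mu_{\min}\ge(1+\beta\,\osc(U))^{-p}.
\end{equation}

\subsection{Proof of Theorem \ref{main}}

The last assertion is in \eqref{mubound}. For the first, we may assume $\J[\rho]<+\infty$. Then, after a change on a null set, $g$ is absolutely continuous and $\rho=(\varphi')^{-1}(g+\varphi'(\mu))$ is continuous and positive. Put
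\[
G=\max g-\min g .
\]
The densities $\rho$ and $\mu$ have the same mass, so they agree at some point. There $g$ vanishes, and therefore $|g|\le G$ everywhere.

\paragraph{Upper bound for $\I$}
Since $\varphi''\ge1$, we have $|\rho-\mu|\le|g|\le G$. Since $\rho$ and $\mu$ are probability densities, we also have $\int g\rho\,d\ell\le\max g$ and $\int g\mu\,d\ell\ge\min g$. So \eqref{convex} gives
\begin{equation}\label{upper}
\I[\rho]\le\int_\TT g\,(\rho-\mu)\,d\ell\le\min(G^2,G).
\end{equation}

\paragraph{Lower bound for $\J$}
We have $\varphi'(\rho)=\varphi'(\mu)+g\ge\varphi'(\mu_{\min})-G$, so Lemma~\ref{lem} gives $\rho\ge\mu_{\min}(1+G)^{-p}$. In one turn around the circle, $g$ goes from its minimum to its maximum and back, so $2G\le\int_0^L|g'|\,dx=L\int_\TT|g'|\,d\ell$. By Cauchy--Schwarz,
\[
\J[\rho]\ \ge\ (\min\rho)\Big(\int_\TT|g'|\,d\ell\Big)^2\ \ge\ \frac{\mu_{\min}}{L^2}\cdot\frac{4G^2}{(1+G)^p}.
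\]

\paragraph{Conclusion}
We use $p<2$ and \eqref{upper}. If $G\le1$, then $(1+G)^p\le4$, and the last fraction is at least $G^2\ge\I[\rho]$. If $G>1$, then $(1+G)^p\le4G^p$, and it is at least $G^{2-p}\ge\I[\rho]^{2-p}$. \qed

\section{General manifolds and time-dependent dynamics}\label{s:general}

\subsection{A linear inequality in any dimension}

In higher dimension, $\int|\nabla g|^2d\ell$ no longer controls the oscillation of $g$. We truncate $g$ from below instead, and use the classical Poincar\'e inequality on the compact connected manifold $M$: there is $\lambda>0$ such that every $h\in W^{1,1}(M)$ with $\nabla h\in L^2$ belongs to $L^2$ and satisfies
\[
\lambda\,\|h-\bar h\|_2^2\le\|\nabla h\|_2^2,\qquad\text{where }\bar h=\int_Mh\,d\ell .
\]

\begin{theorem}[Compact manifolds]\label{general}
Let $0<m<1$ and $B=1+\beta\,\osc(U)$. Every probability density $\rho$ on $M$ satisfies
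\[
\J[\rho]\ \ge\ \frac\lambda2\Big(\frac{m}{(1+m)B}\Big)^{p}\,\I[\rho].
\]
\end{theorem}

\begin{proof}
Assume $\J[\rho]<+\infty$, and set $K=B/m$ and $h=\max(g,-K)$.

We first show that \eqref{convex} survives the truncation:
\begin{equation}\label{trunc}
D(\rho,\mu)\le h\,(\rho-\mu).
\end{equation}
The quantity $D(0,s)=\int_0^st\varphi''(t)\,dt$ equals $s^m/m$ for $s\le1$, and equals $1/m+(s^2-1)/2\le s^2/m$ for $s\ge1$. By \eqref{der} and \eqref{mubound}, $B^{-p}\le\mu\le B$. Hence
\[
D(0,\mu)\le\frac{\mu}{m}\max(\mu^{-1/p},\mu)\le K\mu .
\]
Where $g\ge-K$, \eqref{trunc} is \eqref{convex}. Elsewhere $\rho<\mu$, and since $D(\cdot,\mu)$ is convex and vanishes at $\mu$,
\[
D(\rho,\mu)\le(1-\rho/\mu)\,D(0,\mu)\le K(\mu-\rho)=h\,(\rho-\mu).
\]

Next, on $\{g>-K\}$ we have $\varphi'(\rho)\ge-(B-1+K)$ by \eqref{mubound}, so $\rho\ge(B+K)^{-p}$ by Lemma~\ref{lem} with $a=1$. As $\nabla h=\mathbf 1_{\{g>-K\}}\nabla g$ almost everywhere,
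\begin{equation}\label{poinc}
\lambda\,\|h-\bar h\|_2^2\le\|\nabla h\|_2^2\le(B+K)^p\,\J[\rho].
\end{equation}

Finally, $\varphi''\ge1$ gives $0\le\rho\le\mu+\max(h,0)$ and $(\rho-\mu)^2\le2D(\rho,\mu)$. The first bound shows that $\rho\in L^2$, so $\I[\rho]$ is finite by \eqref{trunc}. The second, together with \eqref{trunc} and $\int(\rho-\mu)\,d\ell=0$, yields
\[
\I[\rho]\le\int_M(h-\bar h)(\rho-\mu)\,d\ell\le\|h-\bar h\|_2\,\sqrt{2\,\I[\rho]} .
\]
Thus $\I[\rho]\le2\|h-\bar h\|_2^2$, and \eqref{poinc} concludes the proof.
\end{proof}

For $m<1/2$ we have $\Omega(r)\le r$, so \eqref{bmv} holds on every $M$, with a constant of order $\beta^{-p}$. That constant is expressed through $\beta\,\osc(U)$, whereas in Theorem~\ref{main} the potential enters only through $\mu_{\min}$.

\subsection{Consequences for cooling schedules}

This last application is conditional on the hypotheses made in \cite[Section~2.4]{BMV}, which we do not prove: \eqref{flow} has a unique solution $\rho(t)$, this curve and its cost $\U_{\beta_t}[\rho(t)]$ are absolutely continuous, and the cost obeys the chain rule. Under these hypotheses, \cite[Theorem~3]{BMV} gives the following criterion. Suppose that $\J\ge c(\beta)\,\omega(\I)$, with $c$ and $\omega$ positive on $(0,+\infty)$ and $\omega$ nondecreasing. If a positive, increasing $C^1$ schedule $\beta_t\to+\infty$ satisfies
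\[
\frac{\dot\beta_t}{c(\beta_t)}\to0\qquad\text{and}\qquad\int_1^{+\infty}c(\beta_t)\,dt=+\infty,
\]
then $\int_MU\rho(t)\,d\ell\to\min_MU$.

Theorems~\ref{main} and~\ref{general} allow $c(\beta)$ of order $\beta^{-p}$. If $\beta_t=kt^\alpha$ for large $t$, with $k>0$, both conditions therefore hold whenever
\[
0<\alpha<\frac1{1+p}=\frac{1-m}{2-m}.
\]
This range does not depend on the dimension. For $m<1/2$ it contains the exponent $1/\gamma$ used on the circle in \cite[Theorem~4]{BMV}.

\end{document}
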